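# Single-metric Methods for Multiobjective Composite Optimization: Metric Selection, Cube-root Complexity and Finite Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Newton methods for multiobjective composite optimization give each of the $m$ objectives its own Hessian, which makes their subproblems expensive. Preconditioned methods use one common metric, but their known global rates depend on conditioning and on the imbalance among objectives. We show that a short sequence of single-metric subproblems recovers the objective-wise Newton model, for arbitrary closed convex nonsmooth terms. Let $\kappa$ be the relative condition number of the Hessians. We solve the proximal Newton subproblem to relative accuracy $\eta$ with $\log_2\log_2\kappa+\mathcal O(m^{1/3}\log^7(m/\eta))$ single-metric subproblems. The interior-point bound for this count is of order $\sqrt m\log(1/\eta)$. For quadratic smooth parts, $\log_2\log_2\kappa+\log_2\log_2(1/\varepsilon)+\mathcal O(m^{1/3}\log^7m)$ subproblems decrease every objective and reduce the Pareto merit function by a factor $\varepsilon$. Without nonsmooth terms, an exact Pareto solution dominating the starting point is found with $\log_2\log_2\kappa+\mathcal O(m)$ matrix factorizations. For strongly convex smooth parts with Lipschitz Hessians, we obtain a monotone method that eventually accepts unit steps and converges quadratically. No nondegeneracy assumption is needed.

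## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x),\tag{MCOP}$$
where $F$ has $m\ge2$ components $F_i=f_i+g_i$. Each $f_i$ is twice continuously differentiable with positive definite Hessian, and each $g_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Constraints and terms $g_i(Ax)$ are therefore included. A descent method seeks a Pareto solution that is no worse than its starting point in any objective.

The steepest descent method of Fliege and Svaiter [12] and the proximal gradient method of Tanabe et al. [19, 20] slow down on ill-conditioned or imbalanced problems. The Newton method of Fliege et al. [11] and its proximal version [2] avoid this by using one Hessian per objective. Global rates for a regularized variant were recently proved by Wu et al. [22]. All these Newton methods require a quadratically constrained subproblem, and the metric changes at every step of its dual solver.

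Ansary and Panda [3] and Lapucci and Mansueto [14] used a single matrix instead. Chen et al. [6] combined a common matrix with objective-wise Barzilai–Borwein scalings, and Chen and Yang [7] carried this model over to (MCOP). Two questions raised in [6] remain unresolved in these works.

- Can a single metric remove the sensitivity to conditioning and imbalance? The global bounds in [6, 7] deteriorate polynomially with condition numbers. A common matrix cannot approximate several unrelated Hessians at once.
- Is fast local convergence compatible with descent in every objective? The superlinear convergence theorem in [7, Section 3.2] assumes that unit steps are eventually accepted and that a Dennis–Moré condition holds.

We answer both questions affirmatively when exact Hessians are available and the maximum in the subproblem may be replaced by another convex function of $\mathcal O(m)$ variables (Definition 2.1). Our contributions are the following.

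(i) We show that the multipliers of one subproblem define a better metric for the next. A metric that is wrong by a factor $C$ is replaced by one that is wrong by a factor of at most $2m\sqrt C$ (Lemma 3.1). Conditioning therefore costs an additive $\log_2\log_2\kappa$ subproblems for every $m$, and imbalance costs nothing.

(ii) We solve the objective-wise Newton subproblem to relative accuracy $\eta$ with $\mathcal O(m^{1/3}\log^7(m/\eta))$ further subproblems (Theorem 4.1). The same bound holds for strictly convex quadratically constrained quadratic programs.

(iii) When any Pareto solution dominating the starting point is acceptable and the $f_i$ are quadratic, accuracy costs an additive $\log_2\log_2(1/\varepsilon)$ (Theorem 5.1). If also $g=0$, an exact solution is obtained after at most $m+1$ further factorizations (Theorem 5.2).

(iv) For nonquadratic $f_i$, we obtain a descent method whose global linear rate depends only on how much the Hessians vary on the level set. We prove that it eventually takes unit steps and converges quadratically (Theorem 6.1).

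Several earlier bounds are close to these. For $g=0$, interior-point methods solve the Newton subproblem with $\mathcal O(\sqrt m\log(1/\eta))$ linear systems from a well-centered point [18]. Ye [23] obtained a doubly logarithmic bound for one ball constraint. The exponent $1/3$ is known for approximate maximum flow [8], $\ell_\infty$ regression [5] and the maximum of $m$ least-squares losses [15], in each case with a polynomial dependence on $1/\eta$. To our knowledge, (ii) is the first bound for the objective-wise model that is below $\sqrt m$ and polylogarithmic in $1/\eta$. Our subproblems are richer than interior-point steps, since each contains a convex problem in $\mathcal O(m)$ variables. The result therefore says nothing new about linear programming.

We also borrow several tools. The logarithmic direction comes from Nash bargaining [16] and was used for gradients by Navon et al. [17]. The contraction in (i) resembles the Lewis weight iteration of Cohen and Peng [9]. Section 4 adapts ball acceleration [5], momentum damping [4], contracting proximal steps [10] and iterative refinement [1].

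Section 2 fixes the model and the unit of cost. Section 3 selects the metric, and Section 4 proves the cube-root bound. Section 5 treats local convergence and finite termination. Section 6 analyzes the resulting descent method, and Section 7 concludes.

## 2 Preliminaries and Related Algorithms

### 2.1 Notations and Auxiliary Results

Let $[m]=\{1,\dots,m\}$ and $\|d\|_B^2=\langle d,Bd\rangle$. The orders $\preceq$ and $\prec$ are componentwise for vectors and semidefinite for matrices. Quotients and products $\circ$ of vectors are componentwise. We write $f_\lambda=\sum_i\lambda_if_i$, and similarly $g_\lambda$, $F_\lambda$ and $H_\lambda$. For matrices $H_i\succ0$ and $\lambda\succ0$, we often use that
$$|w|\preceq t\lambda\quad\Longrightarrow\quad\|H_wd\|_{H_\lambda^{-1}}\le t\|d\|_{H_\lambda}.$$

For $\alpha\succ0$, define the merit function
$$u_\alpha(x)=\sup_y\min_{i\in[m]}\frac{F_i(x)-F_i(y)}{\alpha_i}.$$
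We write $u$ when $\alpha=(1,\dots,1)$. It vanishes exactly at the weakly Pareto solutions [20]. The supremum may be restricted to points with $F(y)\preceq F(x)$.

**Lemma 2.1.** *Let $Q$ be convex and let the $a_i$ be concave, all possibly extended-valued, and let $\pi\succ0$. Suppose that $d$ minimizes $Q-\sum_i\pi_i\log a_i$ with finite value, and put $\lambda=\pi/a(d)$. Then $d$ minimizes $Q-\langle\lambda,a\rangle$. If $Q$ is differentiable, then*
$$\langle\lambda,a(d)-a(d')\rangle\ge\langle\nabla Q(d),d-d'\rangle\quad\text{for all }d'.$$

*Proof.* Let $Q(d')$ and $a(d')$ be finite. For small $t>0$, minimality and convexity give
$$t\,(Q(d')-Q(d))-\sum_i\pi_i\log\Big(1+t\,\frac{a_i(d')-a_i(d)}{a_i(d)}\Big)\ge0.$$
Divide by $t$ and let $t\downarrow0$. The last assertion is the optimality condition for $Q-\langle\lambda,a\rangle$. ∎

### 2.2 Proximal Newton-type methods

Until Section 6 we fix a point $x$ with $F(x)$ finite and put $H_i=\nabla^2f_i(x)$. Define
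$$\ell_i(d)=\langle\nabla f_i(x),d\rangle+g_i(x+d)-g_i(x),\qquad h_i(d)=\tfrac12\|d\|_{H_i}^2,\qquad s_i=-\ell_i-h_i.$$
Thus $s(d)$ is the vector of predicted decreases. The proximal Newton subproblem [2, 11] is
$$\max_d\min_{i\in[m]}s_i(d).\tag{1}$$
Convexity gives $\ell(td)\preceq t\ell(d)$ for $t\in(0,1]$. We assume that $x$ is not Pareto critical, that is, $s(d)\succ0$ for some $d$.

Let $\kappa\ge2$ bound the ratio of the extreme eigenvalues of $H_1^{-1}H_i$ for all $i$. This ratio is at most $\max_j\operatorname{cond}(H_j)^2$. It is unchanged by rescaling the objectives or by a linear change of variables. Our algorithms do not need to know $\kappa$.

The set $\{d:s(d)\succeq0\}$ is compact, so $\sum_i\log s_i$ has a maximizer $d^*$. We call it the *Nash direction* and put
$$s^*=s(d^*),\qquad\lambda^*=1/s^*,\qquad H_*=H_{\lambda^*}.$$
By Lemma 2.1, $d^*$ maximizes the strongly concave function $\langle\lambda^*,s\rangle$. Hence
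$$\langle\lambda^*,s(d)\rangle+\tfrac12\|d-d^*\|_{H_*}^2\le m\quad\text{for all }d.\tag{2}$$
In particular, $\|d^*\|_{H_*}^2\le2m$.

### 2.3 Single-metric subproblems

The direction of Chen and Yang [7] solves
$$\min_d\ \max_{i\in[m]}\frac{\ell_i(d)}{\alpha_i}+\frac12\|d\|_B^2.\tag{3}$$
Its advantage over (1) is that the metric does not depend on the dual variable. Our unit of cost keeps this property.

**Definition 2.1.** A *single-metric subproblem* is a problem
$$\min_d\ \Phi(\ell(d),Gd)+\tfrac12\|d\|_B^2,$$
where $B\succ0$, the matrix $G$ has at most $2m+1$ rows, and $\Phi$ is closed, convex and nondecreasing in its first $m$ arguments.

**Remark 2.1.** For multipliers $(\lambda,y)$, the Lagrangian is minimized at
$$d=\operatorname{prox}^B_{g_\lambda}\big(x-B^{-1}(\nabla f_\lambda(x)+G^\top y)\big)-x.$$
As for (3), the dual has dimension $\mathcal O(m)$ and needs proximal mappings in one fixed metric.

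Every $\Phi$ below is described by $\mathcal O(m)$ numbers and $\mathcal O(m)$ auxiliary variables. Every $B$ is a weighted Hessian $H_w$, up to a correction of rank at most $m$. For $g=0$, a subproblem costs one factorization, $\mathcal O(m)$ back-substitutions and a convex problem whose size is independent of $n$. We assume that subproblems are solved exactly.

## 3 Selection of the metric

Our first aim is to approximate $H_*$ within a factor that depends only on $m$. Put $\beta=2m$. For $B\succ0$, consider
$$\min_d\ -\sum_{i\in[m]}\log(-\ell_i(d))+\tfrac12\|d\|_B^2.\tag{4}$$
By Lemma 2.1, its solution $d$ also solves (3) with metric $B/m$ and scalings $\alpha=-\ell(d)$. Thus (4) is the model of [7] with the scalings determined by the subproblem.

### 3.1 A square-root contraction

**Lemma 3.1.** *Let $C\ge1$ and $H_*/C\preceq B\preceq CH_*$. Let $d$ solve (4) and put $\lambda=-1/\ell(d)$. Then $\|d\|_B^2\le2m$ and*
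$$\frac{\lambda^*}{\beta\sqrt C}\preceq\lambda\preceq\beta\sqrt C\,\lambda^*.$$

*Proof.* Lemma 2.1 gives
$$-m+\tfrac12\|d\|_B^2\le\langle\lambda,\ell(d')\rangle+\tfrac12\|d'\|_B^2\quad\text{for all }d'.$$
The choice $d'=0$ proves the first assertion. Let $t=C^{-1/2}$. The choice $d'=td^*$ gives
$$t\sum_i\lambda_i/\lambda_i^*\le m+t^2Cm=2m.$$
Conversely, (2) at the point $td$ gives
$$t\sum_i\lambda_i^*/\lambda_i\le m+\tfrac12t^2\|d\|_{H_*}^2\le2m.\qquad∎$$

### 3.2 Initialization and stopping rule

Choose any vector $e\ne0$ and take the Barzilai–Borwein scalings $\alpha_i=h_i(e)/h_1(e)$. Let $-\theta_0$ be the optimal value of (3) with $B=H_1$. This value is negative exactly when $x$ is not Pareto critical.

**Lemma 3.2.** *The matrix $B=H_1/\theta_0$ satisfies the hypothesis of Lemma 3.1 with $C=m\kappa^2$.*

*Proof.* The number $\alpha_i$ lies between the extreme eigenvalues of $H_1^{-1}H_i$, so
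$$\alpha_iH_1/\kappa\preceq H_i\preceq\kappa\alpha_iH_1.$$
Let $\theta=\max_d\min_is_i(d)/\alpha_i$. For every $d$,
$$\frac{s_i(d/\kappa)}{\alpha_i}\ge\frac1\kappa\Big(-\frac{\ell_i(d)}{\alpha_i}-h_1(d)\Big),\qquad-\frac{\ell_i(d/\kappa)}{\alpha_i}-h_1(d/\kappa)\ge\frac{s_i(d)}{\kappa\alpha_i}.$$
Hence $\theta_0/\kappa\le\theta\le\kappa\theta_0$.

Evaluating at $d^*$ gives $\theta\langle\lambda^*,\alpha\rangle\ge1$, and (2) gives $\theta\langle\lambda^*,\alpha\rangle\le m$. Therefore
$$\kappa^{-2}H_1/\theta_0\preceq H_*\preceq m\kappa^2H_1/\theta_0.\qquad∎$$

> **Algorithm 1 (metric selection).**
> 1. Compute $\theta_0$ and set $w^0=(1/\theta_0,0,\dots,0)$.
> 2. For $j=0,1,\dots$, let $d^j$ solve (4) with $B=H_{w^j}$, and set $w^{j+1}=-1/\ell(d^j)$.
> 3. At the first $j\ge1$ with $\beta^{-6}w^j\preceq w^{j+1}\preceq\beta^6w^j$, return $\hat d=\beta^{-23}d^j$.

**Proposition 3.1.** *Algorithm 1 solves at most $\lceil\log_2\log_2\kappa\rceil+3$ subproblems, and $s(\hat d)\succeq\beta^{-32}s^*$.*

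*Proof.* For $j\ge1$, let $C_j$ be the least number with $\lambda^*/C_j\preceq w^j\preceq C_j\lambda^*$. The two lemmas give $C_1\le\beta^2\kappa$ and $C_{j+1}\le\beta\sqrt{C_j}$. Thus
$$C_j\le\beta^2\kappa^{2^{1-j}}.$$
For $j\ge1+\log_2\log_2\kappa$, both $C_j$ and $C_{j+1}$ are at most $\beta^3$, so the test holds. This proves the count.

Whenever the test holds, $C_j\le\beta^6C_{j+1}\le\beta^7\sqrt{C_j}$, so $C_j\le\beta^{14}$. Lemma 3.1 then gives
$$-\ell_i(d^j)\ge\beta^{-8}s_i^*,\qquad h_i(d^j)\le\tfrac12\beta^{15}s_i^*.$$
Consequently $s_i(\hat d)\ge\frac12\beta^{-31}s_i^*$. ∎

## 4 Accelerated solution of the Newton subproblem

From now on $\kappa$ plays no further role. We improve $\hat d$ by solving a sequence of residual problems, each to within a polylogarithmic factor.

### 4.1 An accelerated composite scheme

The next lemma is a composite version of ball acceleration [4, 5]. We prove it in full because we need a nonsmooth term and a specific form of subproblem.

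**Lemma 4.1.** *Let $V\ge2$. On a Euclidean space, let $\varphi$ be convex and twice continuously differentiable, with*
$$\nabla^2\varphi(y)\preceq VI,\qquad\nabla^2\varphi(y')\preceq\exp(7\|y'-y\|)\,\nabla^2\varphi(y)\quad\text{for all }y,y'.$$
*Let $\psi$ be closed and $1$-strongly convex, let $\Psi=\varphi+\psi$, and suppose $\Psi(y^0)-\min\Psi\le V$. Then a point with $\Psi(y)-\min\Psi\le1/100$ is found by solving $\mathcal O(V^{1/3}\log^3V)$ problems of the form*
$$\min_w\ \langle b,w\rangle+\tfrac12\langle w,(\theta\nabla^2\varphi(\bar y)+\nu I)w\rangle+\psi(w),\qquad\theta,\nu>0.\tag{5}$$

*Proof.* Put
$$\theta=\tfrac12V^{-1/3},\qquad\nu_0=\frac{1-\theta}{2\theta}\ge\frac12,\qquad r=\frac1{20\theta}\ge\frac1{10}.$$
The scheme keeps two points $y,v$ and a number $\bar\psi\ge\psi(y)$. Initially $y=v=y^0$ and $\bar\psi=\psi(y^0)$.

*Step 1: an implicit step.* Let $\hat\varphi(w)=\theta^{-1}\varphi((1-\theta)y+\theta w)$. We show that $\mathcal O(\log^2V)$ problems (5) yield $\nu\ge\nu_0$, a point $v^+$ and a vector $q$ such that
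$$q-\nabla\hat\varphi(v^+)-\nu(v^+-v)\in\partial\psi(v^+),\qquad\|q\|\le10^{-3}(1+\|v^+-v\|),\tag{6}$$
and either $\nu=\nu_0$ or $\|v^+-v\|\ge r/20$.

Let $A=\nabla^2\hat\varphi(v)$ and $A_\nu=A+\nu I$. On the ball $\mathcal B$ of radius $r$ about $v$, we have $A/2\preceq\nabla^2\hat\varphi\preceq3A/2$. Let $v_\nu$ minimize $\hat\varphi+\psi+\frac\nu2\|\cdot-v\|^2$. We approximate it by the iteration
$$w^+=\arg\min_{w'}\ \langle\nabla\hat\varphi(w),w'\rangle+\tfrac12\|w'-w\|_A^2+\psi(w')+\tfrac\nu2\|w'-v\|^2,$$
which has the form (5). The point $w^+$ satisfies the inclusion in (6) with
$$q=\nabla\hat\varphi(w^+)-\nabla\hat\varphi(w)-A(w^+-w),\qquad\|q\|\le V\|w^+-w\|.$$

Let $\bar A$ be the mean Hessian of $\hat\varphi$ on the segment $[w,v_\nu]$. Monotonicity of $\partial\psi$ gives
$$\|w^+-v_\nu\|_{A_\nu}^2\le\langle(A-\bar A)(w-v_\nu),w^+-v_\nu\rangle.$$
The $A_\nu$-distance to $v_\nu$ is therefore at least halved if $\nu\ge2V$, or if $w,v_\nu\in\mathcal B$.

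Let $J$ be the least integer with $2^J\nu_0\ge2V$. We use the levels $\nu=2^J\nu_0,2^{J-1}\nu_0,\dots,\nu_0$. At all of them $I/2\preceq A_\nu\preceq5VI$. The first level starts from $v$, and each later level starts from the preceding output.

We claim that at each level all steps contract, from an initial $A_\nu$-distance of at most $3\sqrt V(r+\|v_\nu-v\|)$. Given the claim, $\mathcal O(\log V)$ steps produce $w$ with
$$\|w-v_\nu\|_{A_\nu}+\|q\|\le10^{-3}(1+\|w-v\|).\tag{7}$$
We stop with $v^+=w$ if $\|w-v\|\ge r/20$ or $\nu=\nu_0$.

The claim is clear at the first level. Suppose that we continue from $\nu$ to $\nu'=\nu/2$. Then (7) gives $\|w-v_\nu\|_{A_\nu}\le r/99$, and hence $\|v_\nu-v\|\le r/10$. For $\Delta=v_{\nu'}-v_\nu$, the two optimality conditions give
$$\langle\nabla\hat\varphi(v_{\nu'})-\nabla\hat\varphi(v_\nu),\Delta\rangle+\nu'\|\Delta\|^2\le\nu'\langle v_\nu-v,\Delta\rangle.$$
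Thus $\|\Delta\|\le r/10$, and both minimizers lie within $r/5$ of $v$. The left side is then at least $\frac12\|\Delta\|_{A_{\nu'}}^2$, so $\|\Delta\|_{A_{\nu'}}\le\sqrt{\nu'}\,r/5$. It follows that
$$\|w-v_{\nu'}\|_{A_{\nu'}}\le\tfrac25\sqrt{\nu'}\,r.$$
Every point satisfying this inequality lies in $\mathcal B$. So all steps at level $\nu'$ contract, and the claim is proved.

*Step 2: the update.* Put $a=1/(1+2\nu)\le\theta$ and
$$y^+=(1-a)y+av^+,\qquad\bar\psi^+=(1-a)\bar\psi+a\psi(v^+).$$
Let $y^*$ minimize $\Psi$, and let $\tilde y=(1-\theta)y+\theta v^+$. Convexity gives
$$\varphi(\tilde y)\le(1-\theta)\varphi(y)+\theta\varphi(y^*)+\theta\langle\nabla\hat\varphi(v^+),v^+-y^*\rangle.$$
Since $y^+=(1-a/\theta)y+(a/\theta)\tilde y$, we get
$$\varphi(y^+)\le(1-a)\varphi(y)+a\varphi(y^*)+a\langle\nabla\hat\varphi(v^+),v^+-y^*\rangle.$$
By (6) and strong convexity,
$$\psi(v^+)\le\psi(y^*)-\langle\nabla\hat\varphi(v^+)+\nu(v^+-v),v^+-y^*\rangle+\|q\|^2-\tfrac14\|v^+-y^*\|^2.$$
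Multiply this by $a$, add it to the preceding inequality, and use $a\nu=(1-a)/2$. The potential
$$P=\varphi(y)+\bar\psi-\Psi(y^*)+\tfrac14\|v-y^*\|^2$$
then satisfies
$$P^+\le(1-a)P-\tfrac{1-a}4\|v^+-v\|^2+a\|q\|^2.$$
For $\tilde P=P-1/200$, the bound on $q$ in (6) gives
$$\tilde P^+\le(1-a)\tilde P-\tfrac1{10}\|v^+-v\|^2.$$

Initially $P\le3V/2$. While $\tilde P>0$, each iteration either multiplies $\tilde P$ by at most $1-\theta$, or decreases it by at least $r^2/4000=\Omega(V^{2/3})$. Hence $\tilde P\le1/200$ after $\mathcal O(V^{1/3}\log V)$ iterations, and this bound persists. Finally, $\Psi(y)-\Psi(y^*)\le P$. ∎

We apply this lemma to a penalty for second-order cone constraints. Given $b_1,\dots,b_m>0$, equip $\mathbb R^n\times\mathbb R^m$ with the norm
$$\|(e,t)\|^2=\sum_{i\in[m]}\big(2h_i(e)/b_i+t_i^2\big),$$
and define
$$\omega_i(e)=\sqrt{1+2h_i(e)/b_i},\qquad\varphi(e,t)=m\log\Big(\frac1m\sum_{i\in[m]}\exp(\omega_i(e)-t_i)\Big).\tag{8}$$

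**Lemma 4.2.** *The function (8) satisfies the hypotheses on $\varphi$ in Lemma 4.1 for every $V\ge3m$.*

*Proof.* Fix $i$, and write $\omega=\omega_i$ and $|v|^2=2h_i(v)/b_i$. Then $\omega\,\omega''[v,v]+\omega'[v]^2=|v|^2$, and
$$|\omega'[v]|\le|v|,\qquad|v|^2/\omega^3\le\omega''[v,v]\le|v|^2/\omega.$$
Differentiating the identity along $w$ gives
$$\omega\,\omega'''[w,v,v]=-\omega'[w]\,\omega''[v,v]-2\omega'[v]\,\omega''[w,v].$$
We have $|\omega'[v]|\le\omega^{3/2}\omega''[v,v]^{1/2}$ and $|\omega''[w,v]|\le\omega^{-1/2}|w|\,\omega''[v,v]^{1/2}$. Therefore $|\omega'''[w,v,v]|\le3|w|\,\omega''[v,v]$.

Now let $\chi_i=\omega_i-t_i$ and $p_i=\exp(\chi_i)/\sum_j\exp(\chi_j)$. For a direction $v\in\mathbb R^n\times\mathbb R^m$, put $\bar\chi=\sum_ip_i\chi_i'[v]$. Then
$$D:=\varphi''[v,v]/m=\sum_ip_i\big((\chi_i'[v]-\bar\chi)^2+\chi_i''[v,v]\big)\in[0,3\|v\|^2].$$
Differentiate $D$ along a unit vector. In absolute value, the variations of $p_i$, $\chi_i'[v]$ and $\chi_i''[v,v]$ contribute at most $2\sqrt2D$, $D$ and $3D$, respectively. The variation of $\bar\chi$ contributes zero. The total is at most $7D$, and integration along segments completes the proof. ∎

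### 4.2 The residual problem

Call $W:\mathbb R^m_+\to\mathbb R_+$ a *welfare function* if it is continuous, concave, nondecreasing, positively homogeneous, and positive on $\mathbb R^m_{++}$. Examples are $\min_is_i$, the geometric mean, and $s_1$. Put $U=\log W$, extended by $-\infty$ outside $\mathbb R^m_+$.

Lemma 4.1 gives the exponent $1/3$ only if the scales $b_i$ in (8) place a good step at distance $\mathcal O(\sqrt m)$. Such scales are unknown. We find them by a second square-root contraction.

**Lemma 4.3.** *Let $U(s(d))$ be finite. Let $\sigma_0>0$, $\sigma\in\mathbb R^m_{++}$ and $R\ge2m$ be given. Suppose that some $e^\circ$, not necessarily known, satisfies*
$$h(e^\circ)\preceq R\sigma,\qquad0\le\Theta:=U(s(d+e^\circ))-U(s(d))\le R\sigma_0.$$
*Put*
$$K=\lceil\log_2\log_2(2R)\rceil,\qquad L=3+\log m+2\log(1+R),\qquad\tau=(KL)^{-2}.$$
*Then $\mathcal O(Km^{1/3}\log^{10/3}R)$ single-metric subproblems yield $e$ with*
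$$U(s(d+e)+\tau\sigma)\ge U(s(d))+\tau(\Theta/162-\sigma_0).$$

*Proof.* Define
$$\tilde s_i(e)=s_i(d+e)+h_i(e)=-\ell_i(d+e)-h_i(d)-\langle H_id,e\rangle,$$
$$\Gamma(e,z)=U(\tilde s(e)-z)-U(s(d)).$$
The function $\Gamma$ is concave and upper semicontinuous, and $\Gamma(0,0)=0$. Let
$$\mathcal K=\{(e,z_0,z):\ z_0\le\Gamma(e,z),\ \ 0\le z_i\le R\sigma_i\ \ (0\le i\le m)\}.$$
This closed convex set contains the origin. It also contains $(e^\circ,z_0^\circ,z^\circ)$, where $z_0^\circ=\Theta$ and $z^\circ=h(e^\circ)$.

*Step 1: the phases.* Put $\pi_0=m$ and $\pi_i=1$ for $i\in[m]$. Starting from $b_i=\sigma_i$ for $0\le i\le m$, perform $K$ phases. In each phase let $Q=\varphi+\frac12\|\cdot\|^2$, with $\varphi$ and the norm as in (8). Solve
$$\min\Big\{Q(e,t)-\sum_{i=0}^m\pi_i\log\Big(1+\frac{z_i}{b_i}\Big):\ (e,z_0,z)\in\mathcal K,\ \ t_i^2\le1+\frac{2z_i}{b_i}\ \ (i\in[m])\Big\}\tag{9}$$
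to additive accuracy $1/100$. Then replace each $b_i$ by $b_i^+=b_i+z_i$.

*Step 2: cost of a phase.* Minimizing over the bounded variables $z_i$ turns (9) into the minimization of $\varphi+\psi$. Here $\psi$ is closed, $1$-strongly convex, and at least $-2m\log(1+R)$. Jensen's inequality gives
$$Q\ge\sum_i(1-t_i+t_i^2/2)\ge0.$$
The point $e=0$, $t=(1,\dots,1)$ has value at most $m/2$. So Lemma 4.1 applies with $V=m/2+2m\log(1+R)\ge3m$.

In each problem (5), the variable $e$ appears only through the following quantities:

- the vector $\ell(d+e)$;
- the $m$ linear forms $\langle H_id,e\rangle$;
- the $m$ linear forms $\langle\nabla\omega_i,e\rangle$, and one further linear form;
- a quadratic form with matrix $(1+\nu)\sum_iH_i/b_i+\theta m\sum_ip_i\nabla^2\omega_i$.

Here $p_i$ and the derivatives of $\omega_i$ are evaluated at the fixed point $\bar y$. Minimizing over $t$ and the $z_i$ gives a single-metric subproblem. This proves the count.

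*Step 3: size of the output.* At the computed point,
$$m(\omega_i(e)-t_i-\log m)\le\varphi(e,t)\le m+2m\log(1+R).$$
Therefore
$$\|e\|_{H_i}\le\sqrt{b_i}\,(t_i+L-2)\le L\sqrt{b_i^+}.\tag{10}$$

*Step 4: contraction of the scales.* Let bars denote an exact minimizer of (9). By Lemma 2.1, every feasible point $(e',t',z_0',z')$ satisfies
$$\sum_{i=0}^m\pi_i\frac{b_i+z_i'}{b_i+\bar z_i}\le2m+Q(e',t')-Q(\bar e,\bar t).\tag{11}$$
Apply this to the computed point, and put $r_i=b_i^+/(b_i+\bar z_i)$. We obtain $\sum_i\pi_i(r_i-1-\log r_i)\le1/100$. Thus every $r_i\ge1/2$.

Suppose that $\sum_{i=0}^m\pi_iz_i^\circ/b_i\le mX$ with $X\ge1$. Take
$$(e',z_0',z')=X^{-1/2}(e^\circ,z_0^\circ,z^\circ),\qquad t_i'=\omega_i(e').$$
This point is feasible, $\varphi$ vanishes there, and $Q(e',t')\le m/2+2m$. Since $Q\ge0$, inequality (11) and $r_i\ge1/2$ give
$$\sum_{i=0}^m\pi_iz_i^\circ/b_i^+\le9m\sqrt X.$$
Initially we may take $X=2R$. After $K$ phases we may take $X=81(2R)^{2^{-K}}\le162$. The term $i=0$ shows that the final scale satisfies $b_0\ge\Theta/162$.

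*Step 5: combining the phases.* Let $(e^k,z_0^k,z^k)$ be the output of phase $k$, and let $b$ denote the final scales. Put
$$e=\tau\sum_ke^k,\qquad z=\tau\sum_kz^k,$$
so that $z_i=\tau(b_i-\sigma_i)$. Since $\tau K\le1$, concavity gives $\Gamma(e,z)\ge\tau(b_0-\sigma_0)$. By (10),
$$h_i(e)\le\tfrac12\tau^2K^2L^2b_i\le z_i+\tau\sigma_i.$$
Hence $s(d+e)+\tau\sigma\succeq\tilde s(e)-z$. The result follows because $U$ is nondecreasing. ∎

### 4.3 Complexity bound

**Theorem 4.1.** *Let $W$ be a welfare function and let $\eta\in(0,1)$. With*
$$\log_2\log_2\kappa+\mathcal O\big(m^{1/3}\log^7(m/\eta)\big)$$
*single-metric subproblems one finds $d$ such that $s(d)\succeq0$ and*
$$W(s(d))\ge\exp(-\eta)\max\{W(s(d')):s(d')\succeq0\}.$$
*The implied constant is absolute. In particular, the proximal Newton subproblem (1) is solved to relative accuracy $\eta$ within this bound.*

*Proof.* Run Algorithm 1, and put
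$$\delta=\eta/648,\qquad\sigma_0=\delta,\qquad\sigma=\delta s(\hat d),\qquad R=4m\beta^{32}/\delta.$$
Let $d^\circ$ maximize $U\circ s$, and write $\Theta(d)=U(s(d^\circ))-U(s(d))$. By (2) and Proposition 3.1,
$$s(d^\circ)\preceq ms^*\preceq m\beta^{32}s(\hat d).$$
So $\Theta(\hat d)\le\Theta_0:=\log(m\beta^{32})\le R\sigma_0$.

Start from $d=\hat d$, and suppose that $\Theta(d)\le\Theta_0$. Then $s(d)\succeq0$, and (2) gives $\|d^\circ-d\|_{H_*}^2\le8m$. Hence $h(d^\circ-d)\preceq4ms^*\preceq R\sigma$, and Lemma 4.3 applies with $e^\circ=d^\circ-d$. With its output $e$, set
$$d^+=\frac{d+e+\tau\delta\hat d}{1+\tau\delta}.$$
Concavity gives $s(d^+)\succeq(s(d+e)+\tau\sigma)/(1+\tau\delta)$. By homogeneity of $W$,
$$\Theta(d^+)\le(1-\tau/162)\Theta(d)+2\tau\delta.$$
Since $324\delta\le\Theta_0$, the bound $\Theta\le\Theta_0$ persists. After $j$ updates,
$$\Theta\le(1-\tau/162)^j\Theta_0+\eta/2.$$
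So $\mathcal O(K^2\log^3R)$ updates suffice. They use $\mathcal O(m^{1/3}K^3\log^{19/3}R)=\mathcal O(m^{1/3}\log^7(m/\eta))$ subproblems in total. ∎

**Remark 4.1.** Inequality (2) and Sections 3 and 4 need only $\ell_i(0)\le0$ in place of $\ell_i(0)=0$. Consider the problem of minimizing $q_1$ subject to $q_i\le0$ for $i\ge2$, where the $q_i$ are strictly convex quadratics and Slater's condition holds. Let $x$ be feasible and not optimal. Take
$$s_1(d)=q_1(x)-q_1(x+d),\qquad s_i(d)=-q_i(x+d)\ \ (i\ge2),\qquad W(s)=s_1.$$
Theorem 4.1 then gives a feasible point whose optimality gap is at most $\eta$ times that of $x$.

## 5 Local quadratic convergence and finite termination

The multipliers of (1) may be nonunique, whereas those of the Nash direction are always unique and positive. A descent method is free to aim at the Nash direction, and this removes the need for nondegeneracy assumptions.

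### 5.1 Local quadratic convergence

Given $d$ with $s(d)\succ0$ and $\lambda\succ0$, put $a(d')=s(d')+h(d'-d)$. This is the model with its quadratic terms linearized at $d$. Define
$$d^+=\arg\min_{d'}\Big\{-\sum_i\log a_i(d')+\tfrac12\|d'-d\|_{H_\lambda}^2\Big\},\qquad\lambda^+=1/a(d^+).\tag{12}$$
This is a single-metric subproblem. Its computable residual is
$$p=H_{\lambda^+-\lambda}(d^+-d),\qquad\rho=\|p\|_{H_{\lambda^+}^{-1}}.$$
We measure the error by
$$E(d,\lambda)^2=\|d-d^*\|_{H_*}^2+\|\lambda/\lambda^*-1\|^2.$$

**Lemma 5.1.** *If $E=E(d,\lambda)\le1/10$, then $E(d^+,\lambda^+)\le E^2$ and $\rho\le2E^2$. Moreover,*
$$p\in\partial(-\langle\lambda^+,s\rangle)(d^+),\qquad0.9\le\lambda_i^+s_i(d^+)\le1,\qquad\|d^+\|_{H_{\lambda^+}}^2\le3m,\tag{13}$$
$$\sup\,\langle\lambda^+,s\rangle\le\langle\lambda^+,s(d^+)\rangle+\rho^2/2.\tag{14}$$

*Proof.* Put $e=d-d^*$, $e^+=d^+-d^*$, $\xi=\lambda^+/\lambda^*-1$ and $E_+=E(d^+,\lambda^+)$. Lemma 2.1 gives
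$$\langle\lambda^+,a(d^+)-a(d^*)\rangle\ge\langle H_\lambda(e^+-e),e^+\rangle.$$
Since $d^*$ maximizes $\langle\lambda^*,a\rangle-\frac12\|\cdot-d\|_{H_*}^2$, we also have
$$\langle\lambda^*,a(d^*)-a(d^+)\rangle\ge\langle H_*e,e^+\rangle.$$
Add these inequalities, using $a(d^+)=1/\lambda^+$ and $a(d^*)=1/\lambda^*+h(e)$:
$$\|e^+\|_{H_\lambda}^2+\sum_i\frac{\xi_i^2}{1+\xi_i}\le\langle H_{\lambda-\lambda^*}e,e^+\rangle+\langle\lambda^*-\lambda^+,h(e)\rangle.$$
The left side is at least $0.9E_+^2/(1+E_+)$. The right side is at most
$$\tfrac12E^2(\|e^+\|_{H_*}+\|\xi\|)\le E^2E_+/\sqrt2.$$
Hence $E_+\le E^2$. It follows that
$$|\lambda^+-\lambda|\preceq1.1E\lambda^*,\qquad\|d^+-d\|_{H_*}\le1.1E,\qquad|\lambda^+-\lambda^*|\preceq0.01\lambda^*.$$
These bounds give $\rho\le2E^2$. Together with $\lambda_i^+s_i(d^+)=1-\lambda_i^+h_i(d^+-d)$ and $\|d^*\|_{H_*}^2\le2m$, they give the inequalities in (13).

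By Lemma 2.1, $-H_\lambda(d^+-d)$ is a subgradient of $-\langle\lambda^+,a\rangle$ at $d^+$. Adding $H_{\lambda^+}(d^+-d)$ gives the inclusion in (13). Strong concavity then gives (14). ∎

> **Algorithm 2 (Nash direction).**
> 1. Compute $d$ by Theorem 4.1, with $W$ the geometric mean and $\eta=1/(400m)$. Set $\lambda=1/s(d)$.
> 2. Apply (12) at least once, and repeat until $\rho^2\le\varepsilon$.

**Theorem 5.1.** *For $\varepsilon\in(0,1/2]$, Algorithm 2 stops after at most*
$$\log_2\log_2\kappa+\log_2\log_2(1/\varepsilon)+\mathcal O(m^{1/3}\log^7m)$$
*single-metric subproblems, and its output satisfies (13) and (14). If every $f_i$ is quadratic, then*
$$F(x+d)\prec F(x)\qquad\text{and}\qquad u_\alpha(x+d)\le\varepsilon\,u_\alpha(x)\quad\text{for all }\alpha\succ0.$$

*Proof.* After line 1, put $r_i=\lambda_i^*s_i(d)$. Then $-\sum_i\log r_i\le1/400$. Combining this with (2) gives
$$\tfrac12\|d-d^*\|_{H_*}^2+\sum_i(r_i-1-\log r_i)\le1/400.$$
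In particular, $|r_i-1|<0.08$. On this interval, $r-1-\log r\ge(1/r-1)^2/4$. Thus $E(d,\lambda)\le1/10$. By Lemma 5.1, $\rho\le2\cdot10^{-2^j}$ after $j$ applications of (12), which proves the count.

For quadratic $f_i$, we have $s(d')=F(x)-F(x+d')$. The output satisfies $s(d)\succ0$, and (13) and (14) give
$$u_\alpha(x+d)\le\frac{\rho^2}{2\langle\lambda,\alpha\rangle},\qquad u_\alpha(x)\ge\min_i\frac{s_i(d)}{\alpha_i}\ge\frac{0.9}{\langle\lambda,\alpha\rangle}.\qquad∎$$

### 5.2 Finite termination

Let $g=0$ and let every $f_i$ be quadratic. One linear system gives the exact minimizer of $f_\lambda$, but this point may be worse than $x$ in some objective. We correct $\lambda$ only in the directions where this can happen, and show that their number decreases at every step. The separation of scales is in the spirit of Vavasis and Ye [21].

**Theorem 5.2.** *In this setting, a Pareto solution $y$ with $F(y)\prec F(x)$ is computed exactly with $\log_2\log_2\kappa+\mathcal O(m)$ factorizations of $n\times n$ matrices.*

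*Proof.* Put $\tau=1/(6(m+1))$ and run Algorithm 2 with $\varepsilon=\tau^2$. Let $y=x+d$, and fix $\nu$ equal to the output $\lambda$. Then $\nu_i(f_i(x)-f_i(y))\ge0.9$ for all $i$.

For the current pair $(y,\lambda)$, define
$$\hat p=H_\lambda^{-1/2}\nabla f_\lambda(y),\qquad r=\|\hat p\|,\qquad T=\operatorname{diag}(\nu)\,Jf(y)\,H_\lambda^{-1/2}.$$
Stop if $r=0$. Otherwise, let $k$ be the number of singular values of $T$ that exceed $\tau/r$. Let $\Pi$ be the projector onto the corresponding right singular vectors, and let $\xi$ be the least-norm solution of $T^\top\xi=-\Pi\hat p$. Set
$$\lambda^+=\lambda+\nu\circ\xi,\qquad\Delta=-H_\lambda^{-1}\nabla f_{\lambda^+}(y)=-H_\lambda^{-1/2}(I-\Pi)\hat p,\qquad y^+=y+\Delta.$$
The vector $\xi$ is determined by $TT^\top$, $T\hat p$ and $r$, so the step needs one factorization of $H_\lambda$. Moreover,
$$\|\Delta\|_{H_\lambda}\le r,\qquad\nabla f_{\lambda^+}(y^+)=H_{\nu\circ\xi}\Delta.$$

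We prove by induction that $r\le\tau$ and $\lambda\succeq\nu/2$ during the first $m+1$ steps. Both hold initially. If $k=0$, then $\xi=0$ and $r^+=0$.

Suppose $k\ge1$, and let $\sigma_k>\tau/r\ge1$ be the $k$th largest singular value. Then $\|\xi\|\le r/\sigma_k\le\tau$. The weights therefore stay above $(1-(m+1)\tau)\nu=\frac56\nu$. Also $|\lambda^+-\lambda|\preceq2\|\xi\|\lambda\preceq\lambda/2$, so
$$r^+\le2\sqrt2\,\|\xi\|\,r\le3r^2/\sigma_k\le r.$$
This completes the induction.

Replacing $Jf(y)$ by $Jf(y^+)$ changes $T$ by at most $2r$ in operator norm. Indeed, $\|H_{\nu\circ\zeta}\Delta\|_{H_\lambda^{-1}}\le2r$ for every unit vector $\zeta$. Replacing $H_\lambda$ by $H_{\lambda^+}\succeq H_\lambda/2$ multiplies each singular value by at most $\sqrt2$. So, if $r^+>0$,
$$\sigma_k(T^+)\le\sqrt2(\sigma_k+2r)\le2\sigma_k\le\frac{\tau\sigma_k}{3r^2}\le\frac\tau{r^+}.$$
Thus $k^+\le k-1$, and the procedure stops within $m+1$ steps. At that point $\nabla f_\lambda(y)=0$ with $\lambda\succ0$, so $y$ is a Pareto solution.

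Finally, each step satisfies
$$\nu_i(f_i(y^+)-f_i(y))=-(T(I-\Pi)\hat p)_i+\nu_ih_i(\Delta)\le\tau+r^2\le2\tau.$$
The total increase is at most $1/3<0.9$. Hence $F(y)\prec F(x)$. ∎

## 6 Single-metric proximal Newton method

We now return to nonquadratic $f_i$ and rebuild the model at each iterate.

> **Algorithm 3.** Choose $x^0$ with $F(x^0)$ finite. For $k=0,1,\dots$:
> 1. Form the model at $x=x^k$. Stop if $\theta_0=0$, since $x^k$ is then Pareto critical.
> 2. Compute $(d^k,\lambda^k)$ by Algorithm 2, using the stopping test $\rho^2\le1/\sum_i\lambda_i$.
> 3. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $F(x^k+td^k)\preceq F(x^k)-\frac t2s(d^k)$.
> 4. Set $x^{k+1}=x^k+t_kd^k$.

**Assumption 6.1.** Each $f_i$ is $\mu$-strongly convex, and $\nabla^2f_i(y)\preceq\exp(M\|y-x\|)\nabla^2f_i(x)$ for all $x,y$.

This holds for strongly convex functions with Lipschitz Hessians. The level set $\mathcal L=\{x:F(x)\preceq F(x^0)\}$ is compact and convex, and we choose $\kappa$ uniformly on it. Following [13], let $c\ge1$ satisfy
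$$\nabla^2f_i(y)\preceq c\,\nabla^2f_i(x)\quad\text{for all }x,y\in\mathcal L,\ i\in[m].$$
This constant compares each Hessian only with itself. For quadratics $c=1$, whatever their conditioning or imbalance.

We use the merit function
$$\mathcal N(x)=\sup\Big\{\prod_i(F_i(x)-F_i(y))^{1/m}:\ F(y)\preceq F(x)\Big\}\ge u(x).$$

**Theorem 6.1.** *Suppose that Assumption 6.1 holds and that Algorithm 3 does not stop. Then the following statements hold.*

*(i) For all $k$, $F(x^{k+1})\prec F(x^k)$ and*
$$\mathcal N(x^{k+1})\le\Big(1-\frac1{5c^2}\Big)\mathcal N(x^k).$$

*(ii) The iterates converge to a Pareto solution $x^*$, and $\|x^k-x^*\|^2\le8u(x^k)/\mu$.*

*(iii) For all large $k$, $t_k=1$ and $u(x^{k+1})=\mathcal O(u(x^k)^2)$.*

*(iv) The number of subproblems in iteration $k$ obeys the bound of Theorem 5.1 with $\varepsilon=\min\{1/2,\,u(x^k)/(2cm)\}$.*

*Proof.* We omit the index $k$ and put $\Lambda=\sum_i\lambda_i$.

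(i) If $0<t\le1/c$ and $x+td\in\mathcal L$, then Taylor's formula and convexity of $g$ give
$$F(x+td)-F(x)\preceq t\ell(d)+ct^2h(d)\preceq-ts(d)\prec0.\tag{15}$$
The point $x+td$ lies in $\mathcal L$ for small $t$, because $\ell(d)\prec0$. Since $F$ is continuous on $[x,x+d]$, the strict inequality in (15) prevents the segment from leaving $\mathcal L$ before $t=1/c$. So (15) holds for all $t\in(0,1/c]$, and $t_k\ge1/(2c)$. By (13),
$$F_i(x)-F_i(x^+)\ge\frac{0.9}{4c\lambda_i}.\tag{16}$$

Let $F(y)\preceq F(x)$ and put $e=y-x$. Then
$$F(x)-F(y)\preceq-\ell(e)-h(e)/c\preceq c\,s(e/c).$$
Thus (13) and (14) give
$$\langle\lambda,F(x)-F(y)\rangle\le1.1cm.\tag{17}$$
The arithmetic–geometric mean inequality yields $\mathcal N(x)\le1.1c\prod_i\lambda_i^{-1/m}$. The geometric mean is superadditive, so (16) implies
$$\mathcal N(x)\ge\mathcal N(x^+)+\frac{0.9}{4c}\prod_i\lambda_i^{-1/m}\ge\mathcal N(x^+)+\frac{\mathcal N(x)}{5c^2}.$$

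(ii) If $F(y)\preceq F(x)$, strong convexity at the midpoint of $x$ and $y$ gives
$$\|x-y\|^2\le8u(x)/\mu.$$
By (i), the iterates form a Cauchy sequence. Lower semicontinuity gives $F(x^*)\preceq F(x^k)$ for its limit, so $u(x^*)\le u(x^k)\to0$. The same inequality gives the distance bound. Applied at $x^*$, it shows that $x^*$ is a Pareto solution.

(iii) Inequality (15) with $t=1/c$, together with (13) and (17), gives
$$\frac{0.9}{c\Lambda}\le u(x)\le\frac{1.1cm}\Lambda.\tag{18}$$
By (13), $\|d\|^2\le3m/(\mu\Lambda)\le4mc\,u(x)/\mu$. Hence $\zeta:=\exp(M\|d\|)-1=\mathcal O(\sqrt{u(x)})$ as $k\to\infty$. Also $h_i(d)\le2ms_i(d)$ by (13), so
$$F_i(x+d)-F_i(x)\le-(1-2m\zeta)s_i(d).$$
The unit step is therefore accepted once $\zeta\le1/(4m)$.

In that case, (13) shows that
$$p'=p+\nabla f_\lambda(x^+)-\nabla f_\lambda(x)-H_\lambda d\in\partial F_\lambda(x^+),\qquad\|p'\|_{H_\lambda^{-1}}\le\rho+\zeta\sqrt{3m}.$$
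On $\mathcal L$, the function $F_\lambda$ is $(1/c)$-strongly convex relative to $\|\cdot\|_{H_\lambda}$. Using $\rho^2\le1/\Lambda$ and (18), we obtain
$$u(x^+)\le\frac c{2\Lambda}\|p'\|_{H_\lambda^{-1}}^2\le\frac c\Lambda\Big(\frac1\Lambda+3m\zeta^2\Big)=\mathcal O(u(x)^2).$$

(iv) The upper bound in (18) holds after every application of (12). So the stopping test is satisfied as soon as $\rho^2\le u(x)/(2cm)$. ∎

## 7 Conclusions

One matrix cannot approximate $m$ unrelated Hessians, but a short sequence of common metrics can replace them. Conditioning adds $\log_2\log_2\kappa$ subproblems, the number of objectives enters through $m^{1/3}$ up to logarithms, and imbalance does not enter. Aiming at the Nash direction gives a doubly logarithmic dependence on accuracy, exact termination for smooth quadratics, and a monotone method with eventual unit steps and quadratic convergence.

These are complexity bounds for exactly solved subproblems with exact Hessians. The constants in Section 4 are large, and no numerical advantage or matching lower bound is claimed. Non-diagonal metric proximal mappings are still required, so the results do not cover the two-dimensional subspace variant of [7]. It remains open whether the exponent $1/3$ can be lowered, and whether comparable bounds hold with one quasi-Newton matrix.
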